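# Repair and Stability in Deterministic Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kakade and Foster obtain a deterministic, weakly calibrated forecasting rule by passing through ever more accurate rules. We ask whether accuracy can be gained while changing the forecasts only a little. With three or more outcomes it sometimes cannot. For every $\eta\in(0,1]$ there is a deterministic rule with error at most $\eta$ such that every deterministic rule with error below a small constant times $\eta$ departs from it by a constant on some outcome sequence. This obstruction disappears with two outcomes, or with randomization.

We then construct, for every finite outcome space, a chain of rules that avoids the obstruction. It yields a deterministic, uniformly weakly calibrated rule whose forecasts move, on average, by at most a constant times a fixed power of the fraction of outcomes altered. Players who share this rule and a clock retain the Nash convergence of Kakade and Foster when their private records are wrong on any vanishing fraction of rounds.

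## 1 Introduction

If a forecasting rule is nearly calibrated, is it near a calibrated rule? Deterministic rules cannot be calibrated in the standard sense (Oakes [1985]), but Kakade and Foster [2004] show that one can pass every Lipschitz test. Their rule runs in phases of increasing accuracy, and nothing ties the forecasts of a finer phase to those a coarser phase would have made.

This matters for their application to games. Convergence to Nash equilibria rests on all players using the same forecast, and they observe that each player can compute that forecast privately. But two players may record a few rounds differently. A coarse rule can restart often and forget such errors, whereas an exactly calibrated rule must use ever longer stretches of the past. It would inherit the tolerance of the coarse rules if it could stay close to them.

There are two main contributions.

**The Impossibility of Repair.** To *repair* a rule is to make it weakly calibrated by changes that are small on average. Consider a rule that restarts periodically and has error at most $\eta$ in each period. A randomized forecaster can repair it with mean squared change $O(\sqrt\eta)$, for a fixed outcome space. With two outcomes, so can a deterministic forecaster.

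With three or more outcomes this fails. We exhibit such a rule for which deterministically reducing the error to a small constant times $\eta$ already requires a mean squared change bounded below independently of $\eta$. So randomization retains a qualitative advantage even when every test is Lipschitz.

For a fixed collection of binary forecasts and outcomes, Błasiok et al. [2023] show that small Lipschitz error implies closeness to calibration. Their correction is made in hindsight. Work on online recalibration (Kuleshov and Ermon [2017], Okoroafor et al. [2024], Hu et al. [2026]) preserves the *score* of the given forecasts. Foster and Hart [2023] preserve the Brier score with a deterministic, continuously calibrated rule. Our result says that a deterministic rule cannot in general preserve the forecasts themselves.

**Stable Calibration.** The coarse rules must therefore be designed to be repairable. We do this by calibrating them against tests that may be set-valued and arbitrarily steep. The outcome is a single deterministic, uniformly weakly calibrated rule such that altering a fraction $\delta$ of the outcomes moves the forecasts by $O(\delta^{\alpha})$ on average, at every horizon. The exponent and constant depend only on the number of outcomes. The construction is an existence proof: we claim neither an efficient implementation nor an optimal exponent.

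For two outcomes, a moving average is already weakly calibrated (Mannor et al. [2007]). For any number of outcomes, Foster and Hart [2018] give finite-recall procedures, but each attains only a fixed accuracy. Replicable online learning (Ahmadi et al. [2024]) obtains agreement between low-regret learners through shared randomness. With three or more outcomes, we know of no earlier deterministic weakly calibrated rule whose forecasts agree on average whenever two records differ on a set of density zero.

Throughout, we pair a no-regret algorithm that chooses tests with a forecast that answers the chosen test. This method comes from defensive forecasting (Vovk et al. [2005]), approachability (Abernethy et al. [2011]) and forecast hedging (Foster and Hart [2021]).

## 2 Repairing a Forecasting Rule

Let $\Omega$ be a finite outcome space with $|\Omega|=d+1\ge2$. We identify the distributions on $\Omega$ with a regular simplex $\Delta\subset\mathbb R^d$ of diameter 1, and the outcomes with its vertices. The norm $|\cdot|$ is Euclidean. A deterministic rule $F$ forecasts $f_t=F(X_1,\dots,X_{t-1})\in\Delta$. The letter $C$ denotes constants that may change from line to line and, unless stated otherwise, depend only on $d$.

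### 2.1 Block Rules

A *test* is a Lipschitz map $u:\Delta\to\mathbb R^d$. Let $\|u\|$ be the larger of its supremum norm and its Lipschitz constant. The error on a set $I$ of rounds is

$$E_I=\sup_{\|u\|\le1}\ \sum_{t\in I}u(f_t)\cdot(X_t-f_t),$$

and we write $\mathrm{err}_T(F,X)=E_{\{1,\dots,T\}}/T$.

The rule is *weakly calibrated* if $\mathrm{err}_T(F,X)\to0$ for every $X$, and *uniformly* so if the convergence is uniform in $X$. The tests with $\|u\|\le1$ form a compact set in the supremum norm, so these definitions agree with those of Kakade and Foster. Their Theorem 1 states that a deterministic, uniformly weakly calibrated rule exists.

An *$\eta$-calibrated block rule* is a deterministic rule $G$ that starts afresh every $L$ rounds, for some $L$, and has $E_I\le\eta L$ on every block $I$ of every outcome sequence. We write $g_t$ for its forecasts. Another rule $F$ may depend on $G$ in any way, and in particular may compute $g_t$ before choosing $f_t$.

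**Theorem 1.** *(No Deterministic Repair) There is an absolute constant $c>0$ with the following property. If $|\Omega|\ge3$ and $0<\eta\le1$, there is an $\eta$-calibrated block rule $G$ such that, for every deterministic rule $F$, some outcome sequence $X$ satisfies*

$$\liminf_{T\to\infty}\left(\frac1T\sum_{t=1}^T|f_t-g_t|^2+\frac{\mathrm{err}_T(F,X)}{\eta}\right)\ge c .$$

In particular, every deterministic weakly calibrated rule is at mean squared distance at least $c$ from $G$ on some sequence. The theorem needs both three outcomes and determinism.

**Theorem 2.** *(Repair) Let $G$ be an $\eta$-calibrated block rule, with $0<\eta\le1$. There is a randomized rule $F$ such that for every $X$, with probability one,*

$$\mathrm{err}_T(F,X)\to0\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T|f_t-g_t|^2\le C\sqrt\eta .$$

*If $|\Omega|=2$, then $F$ can be taken to be deterministic.*

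We use two standard facts. First, let $P$ be the Euclidean projection onto $\Delta$. If $f=P(g+y)$, then $(g+y-f)\cdot(x-f)\le0$ for all $x\in\Delta$. Equivalently,

$$y\cdot(x-f)+|f-g|^2\le(f-g)\cdot(x-g).\tag{1}$$

Second, suppose $N$ experts receive arbitrary payoffs in $[-b,b]$ for $n$ steps. At every step up to $n$, the cumulative weighted payoff of exponential weights is at least that of the best expert minus $b\sqrt{2n\ln N}$ (Cesa-Bianchi and Lugosi [2006], Theorem 2.2). The weights are a deterministic function of past payoffs.

### 2.2 When Repair Is Possible

The idea is to charge both the error of $F$ and its distance from $G$ to a test that $G$ passes.

**Lemma 1.** *Fix $\kappa,\gamma>0$. Suppose that for every test $W$ there are a test $v$ with $\|v\|\le\kappa$ and a possibly random choice $f=\phi_W(g)\in\Delta$ such that, for all $g,x\in\Delta$,*

$$\mathbb E\big[W(f)\cdot(x-f)+|f-g|^2\big]\le v(g)\cdot(x-g)+\gamma.\tag{2}$$

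*Then the conclusion of Theorem 2 holds with $\kappa\eta+\gamma$ in place of $C\sqrt\eta$. The rule is deterministic if all the $\phi_W$ are.*

*Proof.* Take a sequence of tests $W_1,W_2,\dots$ that is dense in the supremum norm. By inserting copies of zero, arrange that $\sup|W_m|\le m$.

Phase $m$ consists of $m^4$ blocks of $G$. In it, run exponential weights on $W_1,\dots,W_m$, with one step per block. The payoff of $W_i$ is the block average of $W_i(f_t)\cdot(X_t-f_t)$. Throughout a block, forecast $\phi_W(g_t)$, where $W$ is the current weighted average of the tests.

The right side of (2) averages to at most $\kappa\eta+\gamma$ on each block. The regret per block in phase $m$ is at most $\sqrt{2\ln m}/m$, and the current phase is a vanishing fraction of the elapsed time. Hence, for each $i$,

$$\limsup_T\frac1T\sum_{t\le T}\big[W_i(f_t)\cdot(X_t-f_t)+|f_t-g_t|^2\big]\le\kappa\eta+\gamma .$$

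In the random case this holds almost surely by the martingale strong law, since the increments at time $t$ are $O(t^{1/5})$.

By density, the bound holds with any test $W$ in place of $W_i$. Taking $W=0$ bounds the distance. Taking arbitrarily large positive and negative multiples of a test gives weak calibration. □

*Proof of Theorem 2.* Let $\zeta=1/\lceil\eta^{-1/2}\rceil$. Use the standard subdivision of $\Delta$ with edges cut into $1/\zeta$ equal parts. Its simplices have diameter at most $C\zeta$. Let $w_p(g)$ be the barycentric weight of the vertex $p$ at $g$.

Given $W$, Brouwer's theorem supplies for each vertex $p$ a point $f_p=P(p+W(f_p))$. Round $g$ to $p$ with probability $w_p(g)$, as Kakade and Foster do, and forecast $f_p$. By (1), inequality (2) holds with

$$v(g)=\sum_pw_p(g)(f_p-p),\qquad \kappa=C/\zeta,\qquad\gamma=C\zeta .$$

This proves the randomized statement.

Now let $\Delta=[0,1]$. Let $b$ be the least point with $W(b)\le-1$, or $b=1$ if there is none. Let $a$ be the greatest point of $[0,b]$ with $W(a)\ge1$, or $a=0$ if there is none. Write $q(y)$ for the point of $[a,b]$ nearest to $y$, and let $v_0(y)$ be $W(q(y))$ clipped to $[-1,1]$.

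Clipping has an effect only if $a=b=0$ and $W(0)<-1$, or if $a=b=1$ and $W(1)>1$. In both cases it can only increase the product with $x-q(y)$. Also, $v_0=1$ to the left of $a$ and $v_0=-1$ to the right of $b$. Therefore

$$W(q(y))(x-q(y))+|q(y)-y|\le v_0(y)(x-y).$$

Let $v$ interpolate $v_0$ linearly on the grid of mesh $\zeta$, so that $\|v\|\le2/\zeta$. By the intermediate value theorem, each $g$ has a point $y$ in its grid interval with $v_0(y)=v(g)$. Forecast $f=q(y)$. Since $|f-g|^2\le|f-y|+\zeta$, inequality (2) holds with $\gamma=2\zeta$. □

### 2.3 The Obstruction

For each single $g$, Brouwer's theorem and (1) provide a forecast $f$ and a bounded vector $v(g)$ satisfying (2). In the plane, these vectors cannot always be chosen continuously in $g$.

**Lemma 2.** *There are absolute constants $\gamma_0\in(0,1)$ and $C_0\ge1$ such that the following holds for $|\Omega|\ge3$. For every $\kappa\ge1$ there is a test $W$ with $\|W\|\le C_0\kappa$ such that, for every continuous $v:\Delta\to\mathbb R^d$ with $|v|\le\kappa$, some $g\in\Delta$ satisfies*

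$$\max_{x\in\Omega}\ \big[W(f)\cdot(x-f)+|f-g|^2-v(g)\cdot(x-g)\big]>\gamma_0\qquad\text{for all }f\in\Delta.\tag{3}$$

*Proof.* It suffices to treat three outcomes. Indeed, orthogonal projection onto the plane of a triangular face maps $\Delta$ onto that face. Compose the three-outcome test with this projection, and take $g$ and $x$ in the face. Projecting $f$ then leaves $W(f)\cdot(x-f)$ unchanged and does not increase $|f-g|$. Only the component of $v$ parallel to the face matters.

Put $s=10^{-3}$ and $\sigma=s^3$. Rescale the triangle so that it contains the disc of radius $20/\sigma$ about the origin. Scaling $W$ and $v$ by the same factor multiplies the bracket in (3) by its square. So it is enough to prove (3) in these coordinates with $\sigma$ in place of $\gamma_0$.

Let $A(f_1,f_2)=(f_1,f_2/4)$, and let $Q(r)$ be rotation through the angle $\pi\min\{1,(r-2)_+\}$. Define

$$W(f)=R(|f|)\,Q(|f|)\,Af,\qquad R(r)=s+\frac{40\kappa}{\sigma}(r-1)_+ .$$

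Its norm is at most an absolute constant times $\kappa$.

Suppose the conclusion fails for some $v$. Then each $g$ has a *partner* $f$ for which the bracket is at most $\sigma$ at every vertex $x$, and hence at every $x\in\Delta$. We consider only $|g|\le5$, and abbreviate $v=v(g)$, $W=W(f)$ and $R=R(|f|)$.

*Step 1: constraints on a partner.* Suppose $|f|>1+\sigma$, so that $R\ge40\kappa$. Take $x=f+W/|W|$ if $|f|\le3$, and $x=0$ otherwise. In both cases $W\cdot(x-f)\ge10\kappa$, while $|v\cdot(x-g)|\le9\kappa$. This is impossible for a partner.

Thus $|f|\le1+\sigma$, $W=RAf$ and $|f-g|\le7$. The choices $x=g$ and $x=f$ give, respectively,

$$Af\cdot(f-g)\ge-s^2,\tag{4}$$

$$|f-g|^2\le\sigma+v\cdot(f-g).\tag{5}$$

If $W\ne v$, the choice $x=g+(7/\sigma)(W-v)/|W-v|$ gives $|W-v|\le\sigma(1+|W|)$. Dividing by $R\ge s$, we get in all cases

$$|v/R-Af|\le2s^2.\tag{6}$$

*Step 2: a starting point.* Let $e=(1,0)$. Apply Brouwer's theorem to $g\mapsto g+v(g)-2se$ followed by projection onto the disc of radius 5. We obtain $g^0$ with $v(g^0)=2se+\lambda g^0$, where $\lambda\ge0$, and $\lambda=0$ unless $|g^0|=5$.

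Let $f$ be a partner of $g^0$. If $|g^0|=5$, then $v\cdot(f-g^0)\le14s$ and $|f-g^0|\ge3$, contradicting (5). So $v(g^0)=2se$, and (5) gives $|f-g^0|\le3s$.

If $|f|\le1$, then $R=s$ and (6) fails. Hence $1<|f|\le1+\sigma$. By (6), $|f_2|\le8s^2$ and $f_1\ge-2s^2$. It follows that $|f-e|\le s$, and so $|g^0-e|\le4s$.

*Step 3: moving outward.* For $\tau\in[0,1]$ put $g^\tau=g^0+\tau e$, and define the closed set

$$S=\{y\in\mathbb R^2:\ y_1\ge s/2,\ |y_2|\le y_1/4\}.$$

Suppose $v(g^\tau)\in S$, and let $f$ be a partner of $g^\tau$. By (6), $|f_2|\le f_1+10s^2$. Also $f_1\ge0.49$. This follows from (6) when $|f|\le1$, since then $R=s$, and from the preceding inequality when $|f|>1$.

By (4) and Step 2,

$$f_1(f_1-1-\tau)+f_2^2/4\ge-5s .$$

Since $f_2^2/4\le f_1^2/4+s$, we get $f_1(5f_1/4-1-\tau)\ge-6s$, and therefore

$$f_1\ge0.79+0.8\,\tau .$$

This excludes $\tau=1$. It also gives $|f_2|\le0.62$. Then (6) yields $v_1\ge0.78R$ and $|v_2|\le0.16R$, so $v(g^\tau)$ lies in the interior of $S$.

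By continuity of $v$, the set $\{\tau:v(g^\tau)\in S\}$ is both open and closed in $[0,1]$. It contains 0 and omits 1, a contradiction. □

*Proof of Theorem 1.* Take $\kappa=4/\eta$ and the test $W$ of Lemma 2. Let $U$ be a finite subset of $\{u:\|u\|\le1\}$ that approximates every such test within $\gamma_0/(4\kappa)$ in the supremum norm. The block length $L$ will be large.

The rule $G$ begins each block in a *first mode*. It runs exponential weights on $U$, with payoffs $u(g_t)\cdot(X_t-g_t)$, and lets $v_t$ be $\kappa$ times the weighted average of the tests. It forecasts a point $g_t$ that Lemma 2 provides for $v_t$. Once its error in the block exceeds $\eta L/4$, it finishes the block with a fresh copy of a deterministic, uniformly weakly calibrated rule.

On every outcome sequence, the block error is at most $\eta L/4+1+o(L)$, uniformly. So $G$ is $\eta$-calibrated when $L$ is large.

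Suppose the first mode lasts $m\le L$ rounds and has error $E$ on those rounds. For large $L$, the regret bound gives

$$\sum_{t\le m}v_t(g_t)\cdot(X_t-g_t)\ \ge\ \kappa E-\frac{\gamma_0L}4-\kappa\sqrt{2L\ln|U|}\ \ge\ \kappa E-\frac{\gamma_0L}2 .$$

Given a deterministic $F$, construct $X$ one round at a time. In the first mode, choose the maximizing outcome in (3) for $f=f_t$. In the remaining rounds, choose an outcome with $W(f_t)\cdot(X_t-f_t)\ge0$. One exists because $f_t$ is an average of vertices. On each block,

$$\sum_t\big[W(f_t)\cdot(X_t-f_t)+|f_t-g_t|^2\big]\ \ge\ \gamma_0m+\kappa E-\frac{\gamma_0L}2\ \ge\ \frac{\gamma_0L}2,$$

since either $m=L$ or $\kappa E\ge L$. Sum over blocks and use $\|W\|\le4C_0/\eta$. The theorem follows with $c=\gamma_0/(8C_0)$. □

## 3 Learning from Faulty Records

Our second main result is that a well-chosen rule can become exactly calibrated without losing its tolerance of errors.

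**Theorem 3.** *(Stable Calibration) Let $\Omega$ be finite and $\alpha=1/(72|\Omega|)$. There is a deterministic rule $F$ such that, for every $T$:*

1. *$\mathrm{err}_T(F,X)\le CT^{-\alpha}$ for every outcome sequence $X$.*
2. *If $X$ and $X'$ differ in at most $\delta T$ of the first $T$ rounds, their forecasts satisfy*

$$\frac1T\sum_{t=1}^T|f_t-f'_t|\le C\delta^{\alpha}.$$

The rule is not told $T$ or $\delta$. Section 4 contains the proof.

### 3.1 Using Private Records

Fix a finite game with payoffs in $[0,1]$, and let $\Omega$ be its set of joint actions. Fix a triangulation of $\Delta$ whose simplices have $\ell_1$ diameter at most $\epsilon$ as sets of distributions. Let $NE_{2\epsilon}$ be the set of product distributions under which every action in use is a $2\epsilon$-best response.

In the process of Kakade and Foster, each player independently rounds the forecast to a vertex, using barycentric weights. She then best responds to its marginal on the other players, breaking ties by a fixed deterministic rule.

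We make one change. Player $i$ applies $F$ to her own record $X^i_1,\dots,X^i_{t-1}\in\Omega$ and obtains a forecast $f^i_t$. The entry $X^i_t$ may differ from the true play $X_t$, and may be chosen by an adversary who has seen everything through round $t$. The players still agree on the round number.

**Example.** Uniform weak calibration alone does not survive this change. Take the game of Chicken, with actions $Y$ (yield) and $D$ (dare). Two yielders receive $6/7$ each and two darers receive 0. A darer facing a yielder receives 1, and the yielder receives $2/7$.

Consider the cycle $YY,YD,DY$. *Script $i$* forecasts the conditional distribution of the cycle given the action scheduled for player $i$. Each script has zero error over a full cycle and makes player $i$'s scheduled action a strict best response.

Let the rule adopt script 1 if the first outcome is $YY$, and script 2 otherwise. If play later leaves the cycle, it switches permanently to a uniformly weakly calibrated rule. The combined rule is uniformly weakly calibrated.

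One wrong entry in one player's record can put each player $i$ on script $i$. For small $\epsilon$, the cycle then continues forever. Its frequency has mass on $YY$ and none on $DD$. But for $2\epsilon<1/7$, a member of $NE_{2\epsilon}$ with no mass on $DD$ has none on $YY$. So the limit lies outside the compact set $\mathrm{Convex}(NE_{2\epsilon})$.

**Theorem 4.** *(Nash Convergence from Faulty Records) Suppose all players use the rule of Theorem 3. Let $\delta$ be the largest, over players $i$, of the upper density of $\{t:X^i_t\ne X_t\}$. With probability one, for every $i$,*

$$\limsup_T\frac1T\sum_{t=1}^T\mathrm{dist}(f^i_t,NE_{2\epsilon})\le\theta(\delta),\qquad \limsup_T\ \mathrm{dist}\Big(\frac1T\sum_{t=1}^TX_t,\ \mathrm{Convex}(NE_{2\epsilon})\Big)\le\theta(\delta).$$

*Here $\theta$ depends only on the game, the triangulation and the tie-breaking rule, and $\theta(\delta)\to\theta(0)=0$ as $\delta\to0$.*

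Thus both conclusions of Kakade and Foster's convergence theorem hold when the errors have density zero, however slowly their frequency decays.

### 3.2 The Proof

In this subsection, constants may depend on the game and the triangulation. Let $\pi_i(f)$ be player $i$'s mixed action when her forecast is $f$. This map is continuous and piecewise linear. Put $\pi(f)=\bigotimes_i\pi_i(f)$. Lemma 2 of Kakade and Foster states that every fixed point of $\pi$ lies in $NE_{2\epsilon}$.

Let $f_t$ be the forecast of $F$ on the true history, which no player need know. The conditional mean of $X_t$ is $p_t=\bigotimes_i\pi_i(f^i_t)$, so

$$|p_t-\pi(f_t)|\le C\sum_i|f^i_t-f_t| .$$

For the test $u(f)=\pi(f)-f$,

$$|u(f_t)|^2=u(f_t)\cdot(X_t-f_t)+u(f_t)\cdot(p_t-X_t)+u(f_t)\cdot(\pi(f_t)-p_t).$$

The time average of the first term tends to zero by calibration. That of the second tends to zero almost surely by the martingale strong law. Part 2 of Theorem 3 bounds the third. Hence

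$$\limsup_T\frac1T\sum_{t\le T}|u(f_t)|^2\le C\delta^\alpha .$$

For $r>0$, compactness gives $m(r)>0$ such that $|u(f)|^2\ge m(r)$ whenever $\mathrm{dist}(f,NE_{2\epsilon})\ge r$. The average distance from $f_t$ to $NE_{2\epsilon}$ therefore has limit superior at most

$$\inf_{r>0}\big(r+C\delta^\alpha/m(r)\big).$$

This expression vanishes at $\delta=0$ and tends to zero with $\delta$. Passing from $f_t$ to $f^i_t$ adds at most $C\delta^\alpha$. Finally, constant tests show that the averages of $X_t$ and $f_t$ differ by $o(1)$. Convexity then gives the second conclusion. □

## 4 A Stable Calibrated Rule

We build a chain of block rules, each more accurate than its predecessor and close to it. By Theorem 1, small calibration error is too weak an induction hypothesis. We replace it with a property that allows a repair and is inherited by the repaired rule.

### 4.1 Implicit Tests and Anchors

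Let $B$ be the closed unit ball of $\mathbb R^d$. An *implicit test* is a set

$$\Gamma=\{(g,u(g,z)):\ g\in\Delta,\ z\in Z,\ z=\psi(g,z)\}\subset\Delta\times B .$$

Here $Z$ is a nonempty compact convex subset of some Euclidean space, and the maps $\psi:\Delta\times Z\to Z$ and $u:\Delta\times Z\to B$ are continuous.

By Brouwer's theorem, $\Gamma$ has a point above every $g$. The graph of any continuous map $\Delta\to B$ is an implicit test. In general, $\Gamma$ need not contain such a graph.

A *$\rho$-anchor of length $L$* is a deterministic rule for $L$ rounds, with forecasts $g_t$, that has a *response* to every implicit test $\Gamma$. A response chooses a point $(\hat g_t,u_t)\in\Gamma$ as a function of $X_1,\dots,X_{t-1}$, so that on every outcome sequence

$$|\hat g_t-g_t|\le\rho\ \text{ for all }t,\qquad\sum_{t=1}^Lu_t\cdot(X_t-\hat g_t)\le\rho L .$$

The anchor's forecasts do not depend on $\Gamma$. The freedom to move them by $\rho$ lets one anchor handle tests of unbounded steepness. Taking $\Gamma$ to be the graph of a test with $\|u\|\le1$ shows that a $\rho$-anchor has error at most $3\rho L$.

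The next lemma says that the displacement needed to answer a mixture of implicit tests is itself an implicit test.

**Lemma 3.** *(Closure) Let $\Gamma_1,\dots,\Gamma_N$ be implicit tests and $w\in\mathbb R^N_+$. Let $\Gamma_w$ consist of the pairs $(g,h-g)$, with $g,h\in\Delta$, for which there are $u_1,\dots,u_N$ satisfying*

$$(h,u_i)\in\Gamma_i\ \text{ for all }i,\qquad h=P\Big(g+\sum_iw_iu_i\Big).$$

*Then $\Gamma_w$ is an implicit test.*

*Proof.* Let $(Z_i,\psi_i,u_i)$ define $\Gamma_i$. Take $Z=\Delta\times Z_1\times\dots\times Z_N$. For $z=(h,z_1,\dots,z_N)$, set

$$\psi(g,z)=\Big(P\big(g+\textstyle\sum_iw_iu_i(h,z_i)\big),\ \psi_1(h,z_1),\dots,\psi_N(h,z_N)\Big),\qquad u(g,z)=h-g .$$

These continuous maps define $\Gamma_w$. The vector $h-g$ lies in $B$ because $\Delta$ has diameter 1. □

### 4.2 Refining an Anchor

**Lemma 4.** *(Refinement) Let $G$ be a $\rho$-anchor of length $L$, and let $0<\rho'\le\rho\le1$. There is a $\rho'$-anchor $H$ of length $nL$, where $2\le n\le C(\rho')^{-2d-2}$, such that on every outcome sequence*

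$$\frac1{nL}\sum_{t=1}^{nL}|h_t-g_t|\le3\sqrt\rho .$$

*Here $h_t$ are the forecasts of $H$, and $g_t$ are those of $G$ restarted every $L$ rounds.*

*Proof.* Partition $\Delta\times B$ into at most $C(\rho')^{-2d}$ cells of diameter at most $\rho'/4$. Call two implicit tests equivalent if they meet the same cells. Choose representatives $\Gamma_1,\dots,\Gamma_N$ of the equivalence classes. Then $\ln(N+1)\le C(\rho')^{-2d}$. Put

$$\Lambda=\frac{4\rho}{\rho'},\qquad n=\left\lceil\frac{32\ln(N+1)}{(\rho')^2}\right\rceil,\qquad \mathcal W=\Big\{w\in\mathbb R^N_+:\sum_iw_i\le\Lambda\Big\}.$$

In block $k=1,\dots,n$, the rule $H$ acts as follows.

1. It chooses $w^k\in\mathcal W$ by exponential weights on the $N+1$ vertices of $\mathcal W$. In each earlier block $l$, the payoff of a vertex $w$ is $w\cdot r^l$, with $r^l$ defined below.
2. It runs a fresh copy of $G$, together with its response to $\Gamma_{w^k}$.
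3. In round $t$, this response names a pair $(\hat g_t,h_t-\hat g_t)\in\Gamma_{w^k}$. The rule fixes witnesses $u_{t,1},\dots,u_{t,N}$ as in Lemma 3, and forecasts $h_t$.

All of these choices precede $X_t$. With sums taken over block $k$, define

$$r^k_i=\frac1L\sum_tu_{t,i}\cdot(X_t-h_t)\in[-1,1],\qquad m_k=\frac1L\sum_t|h_t-\hat g_t|^2 .$$

By (1) and the definition of a response,

$$w^k\cdot r^k+m_k\ \le\ \frac1L\sum_t(h_t-\hat g_t)\cdot(X_t-\hat g_t)\ \le\ \rho .$$

This bound does not depend on $\Lambda$, which is why the new accuracy can be chosen freely. The regret is at most $\Lambda\sqrt{2n\ln(N+1)}\le\rho n$. Hence

$$\frac1n\sum_{k=1}^n\big(w\cdot r^k+m_k\big)\le2\rho\qquad\text{for all }w\in\mathcal W.\tag{7}$$

Take $w=0$ in (7). By Cauchy–Schwarz, the average of $|h_t-g_t|$ is at most $\sqrt{2\rho}+\rho\le3\sqrt\rho$.

Next take $w$ to be $\Lambda$ times the $i$th coordinate vector. This gives

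$$\frac1{nL}\sum_{t=1}^{nL}u_{t,i}\cdot(X_t-h_t)\le\frac{2\rho}\Lambda=\frac{\rho'}2 .\tag{8}$$

It remains to give $H$ a response to an arbitrary implicit test $\Gamma$. Let $\Gamma_i$ be its representative. In round $t$, choose a point of $\Gamma$ in the cell containing $(h_t,u_{t,i})$. Such a point exists because $\Gamma$ and $\Gamma_i$ meet the same cells.

Both coordinates move by at most $\rho'/4$, so each summand in (8) changes by at most $\rho'/2$. Both requirements of a $\rho'$-anchor follow. □

### 4.3 Completing the Proof of Stable Calibration

Any rule for one round is a 1-anchor, since every implicit test has a point above its forecast. Call such a rule $G_0$, and put $\rho_0=L_0=1$. For $j\ge1$ let $\rho_j=2^{-2^j}$. Lemma 4 produces successive $\rho_j$-anchors $G_j$ of lengths $L_j$, each length a proper multiple of the one before. We have

$$L_j\le C^j\rho_j^{-(4d+4)}\le C'\rho_j^{-(4d+5)},$$

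where $C'$ also depends only on $d$. Since $\rho_{j+1}\ge\rho_j^2/4$ and $2(4d+5)\le9|\Omega|$,

$$L_{j+1}\le C\rho_j^{-9|\Omega|}.\tag{9}$$

If $J\ge j$, the average distance between a full run of $G_J$ and the restarted rule $G_j$ is at most

$$\sum_{i\ge j}3\sqrt{\rho_i}\le6\sqrt{\rho_j}.\tag{10}$$

The rule $F$ runs in epochs. When $t$ rounds have been completed and a new epoch is due, it takes the largest $J$ such that $L_J$ divides $t$ and $L_J^2\le t$. At $t=0$ it takes $J=0$. The epoch is one full run of $G_J$.

Fix $j$. An epoch of index below $j$ starts at a multiple of its own length, so it cannot straddle a multiple of $L_j$. Consequently an epoch begins just after round $L_j^2$. From then on, every epoch has index at least $j$ and is a union of blocks of $G_j$.

We first prove part 2. If $\delta<1/T$ the two records agree, so assume $1/T\le\delta\le1$. Choose the largest $j$ with $L_j\le\delta^{-1/4}$. By (9), $\sqrt{\rho_j}\le C\delta^\alpha$.

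Discard the first $L_j^2\le\sqrt\delta\,T$ rounds. Discard also the last epoch if it is incomplete, which removes at most $\sqrt T\le\sqrt\delta\,T$ rounds. On the remaining rounds, (10) compares $F$ with $G_j$, both on $X$ and on $X'$. The two runs of $G_j$ coincide except on the at most $\delta T$ blocks that contain a discrepancy. Therefore

$$\frac1T\sum_{t=1}^T|f_t-f'_t|\ \le\ 2\sqrt\delta+12\sqrt{\rho_j}+\delta L_j\ \le\ C\delta^\alpha .$$

For part 1, make the same choices with $\delta=1/T$. Each remaining epoch has error at most $3\rho_j$ per round, so

$$\mathrm{err}_T(F,X)\le2T^{-1/2}+3\rho_j\le CT^{-\alpha}.$$

This proves Theorem 3. □

## References

J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

S. Ahmadi, S. Bhandari, and A. Blum. Replicable online learning. arXiv:2411.13730, 2024.

J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.

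N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

D. P. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior*, 109, 2018.

D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 129, 2021.

D. P. Foster and S. Hart. "Calibeating": Beating forecasters at their own game. *Theoretical Economics*, 18, 2023.

L. Hu, K. Tian, and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.

S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004. Journal version in *Journal of Computer and System Sciences*, 74, 2008.

V. Kuleshov and S. Ermon. Estimating uncertainty online against an adversary. *AAAI*, 2017.

S. Mannor, J. S. Shamma, and G. Arslan. Online calibrated forecasts: Memory efficiency versus universality for learning in games. *Machine Learning*, 67, 2007.

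D. Oakes. Self-calibrating priors do not exist. *Journal of the American Statistical Association*, 80, 1985.

P. Okoroafor, R. Kleinberg, and W. Sun. Faster recalibration of an online predictor via approachability. *AISTATS*, 2024.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
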